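\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Yb}{\mathbf Y}
\newcommand{\Ub}{\mathbf U}
\newcommand{\ib}{\mathbf i}
\newcommand{\jb}{\mathbf j}
\newcommand{\tb}{\mathbf t}
\newcommand{\zb}{\mathbf z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\defeq}{\overset{\text{\tiny def}}{=}}

\begin{document}

\title{On the Information Rate of Very Noisy Deletion\\ and Duplication Channels with I.I.D. Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading term of the information rate of i.i.d. inputs over deletion channels when this rate tends to zero. For the binary deletion channel with uniform input and deletion probability $p\to1$, the rate is $(1+o(1))(1-p)^3/12$ nats per input bit. More generally, suppose that the surviving symbols cross a discrete memoryless channel with chi-square information $c$, and that all input and output probabilities are bounded away from zero. As $(1-p)c\to0$, uniformly in $p$, the rate is asymptotic to a closed form involving the digamma function. For the binary deletion and duplication channel with uniform input and no substitutions, where $p\to1$ and each survivor is duplicated with a fixed probability, the cubic law holds with an explicit constant. The proofs combine a sharper form of the usual side-information bound with known moment formulas for two directed polymers.
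\end{abstract}

\section{Introduction}
Let $0<p<1$ and $0\le q\le 1-p$. The deletion and duplication channel acts on each input symbol independently:
\begin{itemize}
\item with probability $p$ the symbol is dropped,
\item with probability $q$ it is output twice,
\item otherwise it is output once.
\end{itemize}
We write $\theta\defeq1-p$ and call the symbols that are not dropped \emph{survivors}. To model substitutions, each output symbol is then sent through a discrete memoryless channel $W$ with finite alphabets. For binary symbols and noiseless $W$, this is the segmented channel of Mirghasemi and Tchamkerten \cite{MT} with segment length one.

Let the input $X^n$ be i.i.d. with law $P$, and let $\Yb(X^n)$ be the output. We study the information rate
\begin{align}
L\defeq\lim_{n\to\infty}\frac{I_n}{n}\,,\qquad I_n\defeq I(X^n;\Yb(X^n))\,.
\end{align}
The limit exists by subadditivity. By Dobrushin's theorem \cite{Dobrushin}, $L$ is achievable. It is the basic random coding benchmark for the channel.

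When errors are rare, $L$ is well understood, and uniform inputs match the first terms in the expansion of capacity. This was shown for the deletion channel in \cite{KM} and for the one-bit deletion and duplication channel in \cite{MT}. The numerical results of \cite{MT} also show that uniform inputs can fall well behind Markov inputs when segments are short. This raises the question of how much they do achieve when errors are frequent.

Lower bounds on $L$ go back to Gallager \cite{Gallager}; see also \cite{DG,RD,HOS}. For the binary deletion channel, Drmota, Szpankowski and Viswanathan \cite{DSV} proved that $L=O(\theta^{4/3}\ln(1/\theta))$ as $p\to1$, and further upper bounds appear in \cite{PIW}. Only recently did Jeong and Pernice \cite{JP} prove that the rate of uniform inputs is positive for every $p<1$. They also derived an annealed upper bound and related the problem to directed polymers, an analogy noted in \cite{MV} as well. To our knowledge, no matching bounds were known in the very noisy regime.

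The obstacle is that the receiver does not know how the output is aligned with the input. A standard remedy \cite{FD,Wang,MT} is to mark in the output the end of every block of $n$ input symbols. With $M_n\defeq|\Yb(X^n)|$, this gives
\begin{align}\label{eq:old}
\frac{I_n-H(M_n)}{n}\le L\le\frac{I_n}{n}\,.
\end{align}
As $p\to1$, the blocks that we can analyze carry a bounded number of nats, while $H(M_n)$ diverges. The lower bound in \eqref{eq:old} is then vacuous.

In this paper, we show that most of $H(M_n)$ need not be paid, because the fine position of a mark stays uncertain even given both input and output. We then show that the likelihood ratio of a block converges to the partition function of an exactly solvable polymer. Together these facts give the exact leading term of $L$ in two settings: deletions with substitutions, and deletions with duplications. We do not treat all three kinds of error together, and we do not determine capacity.

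The convergence argument adapts the chaos expansion method of Alberts, Khanin and Quastel \cite{AKQ} (see also \cite{CSZ}) to weights that are not independent. For the free energy of polymers with independent weights, a related interchange of limits is due to Nakashima \cite{Nakashima}. The moment formulas that we use are due to Das and Tsai \cite{DT} and to Janjigian \cite{Janjigian}.

Logarithms are natural and rates are in nats. We denote by $K_n$ the number of survivors among the first $n$ symbols, and we set $\Bin_n(m)\defeq\binom nm\theta^m(1-\theta)^{n-m}$. The letter $C$ stands for constants that may change from line to line. The symbol $\Rightarrow$ denotes convergence in law, and $o_P,O_P$ denote orders in probability.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Two limit lemmas are proved in the appendix.

\section{Main Results}\label{sec:main}
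We begin with the sharper form of \eqref{eq:old}.

\begin{proposition}\label{prop}
For any $p,q,W$, any i.i.d. input, and any positive integers $n,N$ with $n\ge2N$,
\begin{align}\label{eq:new}
\frac{I_n-H(M_n)+H(K_N|K_{2N})-2I_N}{n}\le L\le\frac{I_n}{n}\,.
\end{align}
\end{proposition}

In our applications of \eqref{eq:new}, the two entropies cancel up to $\frac12\ln(n/N)+O(1)$, and $I_N$ is bounded.

\subsection*{Asymptotics}
Let $Q$ be the output law of $W$ under $P$, and define
\begin{align}
\psi(x,y)\defeq\frac{W(y|x)}{Q(y)}-1\,,\qquad c\defeq\sum_{x,y}P(x)Q(y)\psi(x,y)^2\,.
\end{align}
Thus $c$ is the chi-square information of $W$. We assume that, for a fixed $\eta>0$,
\begin{align}\label{eq:eta}
P(x)\ge\eta\ \text{ and }\ Q(y)\ge\eta\ \text{ for all }x,y\,,\qquad c>0\,.
\end{align}
This implies $|\psi|\le\sqrt c/\eta$ and $c\le1/\eta$. For $\mu>0$, let
\begin{align}
F(\mu)\defeq\ln\mu-\frac{\Gamma'(\mu)}{\Gamma(\mu)}-\frac1{2\mu}\,.
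\end{align}
This function is positive and continuous. It satisfies $F(\mu)\sim1/(2\mu)$ as $\mu\to0$ and $F(\mu)\sim1/(12\mu^2)$ as $\mu\to\infty$.

\begin{theorem}\label{thm:del}
Let $q=0$ and fix $\eta>0$. As $(1-p)c\to0$, uniformly over $p\in(0,1)$ and over all $(P,W)$ satisfying \eqref{eq:eta},
\begin{align}\label{eq:main}
L=(1+o(1))\;p(1-p)\;F\Big(\frac{p}{(1-p)c}\Big)\,.
\end{align}
\end{theorem}

Formula \eqref{eq:main} describes the whole transition from a synchronized receiver to an unsynchronized one. If $p\ll c\ll1$, it gives $c/2$, the rate without deletions. If $p\gg(1-p)c$, it gives $(1-p)^3c^2/(12p)$, which is quadratic in $c$.

We now allow duplications. Given $\kappa\in[0,1]$, let $(r,\tilde r)$ be the lengths of a run of a uniform binary sequence before and after each of its bits is duplicated with probability $\kappa$:
\begin{align}
\Pr(r=j,\ \tilde r=j+k)=2^{-j}\binom jk\kappa^k(1-\kappa)^{j-k}\,,\qquad j\ge1,\quad0\le k\le j\,.
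\end{align}
Note that $\E r=\Var(r)=2$. Define
\begin{align}
v=v(\kappa)\defeq\tfrac12\,\E\big[\Var(r\,|\,\tilde r)\big]\in[0,1)\,.
\end{align}

\begin{theorem}\label{thm:dup}
Consider the binary deletion and duplication channel with uniform input and no substitutions. Let $q=\kappa(1-p)$ with $\kappa\in[0,1]$ fixed. As $p\to1$,
\begin{align}
L=(1+o(1))\;\frac{(1-v)^2}{1+v}\cdot\frac{(1-p)^3}{12}\,.
\end{align}
\end{theorem}

Duplications hurt in two ways. They blur the local balance of zeros and ones among the survivors, which accounts for the factor $(1-v)^2$. They also add to the timing uncertainty, which accounts for the factor $1/(1+v)$. Both effects vanish exactly when $\kappa\in\{0,1\}$.

The constant $1/12$ comes from the following random variable. Let $\xi$ be a white noise on $(0,1)\times\mathbb R$. For $0<t_1<\dots<t_k<1$, let $g_k(\tb,\cdot)$ be the joint density of a standard Brownian bridge at these times. For $T>0$, define
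\begin{align}\label{eq:ZT}
\cZ_T=\cZ_T(\xi)\defeq1+\sum_{k\ge1}T^{k/4}\int_{t_1<\dots<t_k}\int_{\mathbb R^k}g_k(\tb,\zb)\,\xi(dt_1dz_1)\cdots\xi(dt_kdz_k)\,.
\end{align}
This is the normalized partition function of the continuum directed polymer.

\begin{corollary}\label{cor}
\begin{itemize}
\item[i.] For the deletion channel without duplications or substitutions on an alphabet of size $A\ge2$, and for any fixed $P$ with full support,
$$L\sim\frac{(A-1)^2(1-p)^3}{12}\qquad\text{as }p\to1\,.$$
\item[ii.] Let $q=0$ and fix $p\in(0,1)$. For uniform binary input and a binary symmetric $W$ with crossover probability $(1-\rho)/2$,
$$L\sim\frac{(1-p)^3\rho^4}{12\,p}\qquad\text{as }\rho\to0\,.$$
\item[iii.] Take independent uniform binary words of lengths $n$ and $m$, where $n\to\infty$ and $m^3/n^2\to T\in(0,\infty)$. The number of occurrences of the second as a subsequence of the first, divided by its mean, converges in law to $\cZ_T$.
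\end{itemize}
\end{corollary}

The capacity of the binary deletion channel is at least $(1-p)/9$ bits \cite{MD}, and at most $1-p$ bits. By part i., every fixed nondegenerate i.i.d. input therefore achieves a fraction $\Theta((1-p)^2)$ of capacity as $p\to1$, and biasing the input does not change the leading term. Part iii. may be compared with the normal and log-normal limit laws for subsequence counts in \cite{JS}.

\section{Proofs}\label{sec:proofs}
We use three standard facts. First,
\begin{align}\label{eq:binmax}
\max_m\Bin_n(m)\le C\big(1+n\theta(1-\theta)\big)^{-1/2}\,.
\end{align}
Second, the local limit theorem holds for $\Bin_n$ whenever $n\theta(1-\theta)\to\infty$. Third, an integer random variable $M$ satisfies
\begin{align}\label{eq:maxent}
H(M)\le\tfrac12\ln\big(2\pi e(\Var(M)+\tfrac1{12})\big)\,.
\end{align}

\subsection{Proof of Proposition~\ref{prop}}
Let $X=X^{sn}$, let $\Yb=\Yb(X)$, and let $S=(M_n,M_{2n},\dots,M_{(s-1)n})$ be the marks. The pair $(\Yb,S)$ is equivalent to the list of outputs of the $s$ blocks, and the blocks are independent. Hence
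\begin{align}\label{eq:chain}
sI_n=I(X;\Yb,S)=I_{sn}+H(S|\Yb)-H(S|X,\Yb)\,.
\end{align}
In particular $I_{sn}\le sI_n$. Since $H(S|\Yb)\le(s-1)H(M_n)$, we already obtain \eqref{eq:old}.

To bound $H(S|X,\Yb)$ from below, reveal in addition the positions $M_{kn-N}$ and $M_{kn+N}$ for $1\le k<s$. This cuts the transmission into independent pieces, and each mark now lies in its own piece of $2N$ input symbols. Writing $\Yb'=\Yb(X^{2N})$, we get
\begin{align*}
\frac{H(S|X,\Yb)}{s-1}&\ge H(M_N|X^{2N},\Yb')\\
&=H(M_N|\Yb')-I(X^{2N};M_N|\Yb')\\
&\ge H(M_N|\Yb')-2I_N\,,
\end{align*}
where the last step uses $I(X^{2N};\Yb',M_N)=2I_N$.

Finally, consider the list of the $K_{2N}$ nonempty words produced by the survivors. This list determines $\Yb'$. Because the input is i.i.d., the list is independent of $K_N$ given $K_{2N}$. Given the list, $M_N$ is a strictly increasing function of $K_N$. Therefore $H(M_N|\Yb')\ge H(K_N|K_{2N})$. We substitute these bounds in \eqref{eq:chain}, divide by $sn$, and let $s\to\infty$.

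\subsection{Proof of Theorem~\ref{thm:del}}
Here $q=0$, so $M_n=K_n$. Let $X^n\sim P^n$ and $Y^m\sim Q^m$ be \emph{independent}, and define
\begin{align}\label{eq:Z}
Z_{n,m}\defeq\binom nm^{-1}\sum_{1\le\tau_1<\dots<\tau_m\le n}\ \prod_{j=1}^m\big(1+\psi(X_{\tau_j},Y_j)\big)\,.
\end{align}
Given $K_n=m$, the joint law of the channel input and output has density $Z_{n,m}$ with respect to $P^n\times Q^m$. Since $K_n$ is independent of the input,
\begin{align}\label{eq:InJ}
I_n=\sum_m\Bin_n(m)J(n,m)\,,\qquad J(n,m)\defeq\E[Z_{n,m}\ln Z_{n,m}]\,.
\end{align}
Let $I(P,W)$ be the mutual information across one use of $W$. Then
\begin{align}\label{eq:Jtriv}
0\le J(n,m-1)\le J(n,m)\le m\,I(P,W)\le mc\,.
\end{align}
The second inequality follows by deleting a uniformly chosen output symbol, and the third by revealing the positions of the survivors.

We need a second limit object. For independent standard Brownian motions $\mathcal B_1,\mathcal B_2,\dots$, the O'Connell--Yor partition function \cite{OY} is
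$$O_d(t)\defeq\int_{0=u_0<u_1<\dots<u_d=t}\exp\Big(\sum_{l=1}^d\big[\mathcal B_l(u_l)-\mathcal B_l(u_{l-1})\big]\Big)\,du_1\cdots du_{d-1}\,.$$
We set
$$\cZ_{D,t}\defeq\frac{O_{D+1}(t)}{\E\,O_{D+1}(t)}\,,\qquad\cJ(D,t)\defeq\E[\cZ_{D,t}\ln\cZ_{D,t}]\,,\qquad\cJ(T)\defeq\E[\cZ_T\ln\cZ_T]\,.$$

A \emph{rectangle} is a set $B=[t,t')\times[z,z')$ with $0<t<t'<1$ and $z,z'$ finite. With $\sigma^2\defeq m(n-m)/n$ and $z_{ij}\defeq(j-mi/n)/\sigma$, let
\begin{align}\label{eq:xin}
\xi_n(B)\defeq\frac1{\sqrt{n\sigma c}}\sum_{(i,j):\,(i/n,\,z_{ij})\in B}\psi(X_i,Y_j)\,.
\end{align}

\begin{lemma}\label{lem:block}
Consider a sequence of $(n,m,P,W)$ satisfying \eqref{eq:eta}, with $n\to\infty$.
\begin{itemize}
\item[(a)] If $\sigma\to\infty$ and $c^2m^3/(n(n-m))\to T\in(0,\infty)$, then $Z_{n,m}\Rightarrow\cZ_T$.
\item[(b)] If $n-m=D$ is fixed and $nc\to t\in(0,\infty)$, then $Z_{n,m}\Rightarrow\cZ_{D,t}$.
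\end{itemize}
In both cases $Z_{n,m}$ is bounded in $L^2$. Hence $J(n,m)$ tends to $\cJ(T)$ and to $\cJ(D,t)$, respectively.

Moreover, in case (a), for every $\varepsilon>0$ there is a bounded continuous function $G$ of the values of the noise on finitely many rectangles, depending only on $T$ and $\varepsilon$, such that
\begin{align}\label{eq:approx}
\limsup\E|Z_{n,m}-G(\xi_n)|\le\varepsilon\,,\qquad\E|\cZ_T(\xi)-G(\xi)|\le\varepsilon\,.
\end{align}
\end{lemma}

The proof is given in the appendix. We next evaluate the limits for long blocks.

\begin{lemma}\label{lem:rates}
As $T\to\infty$, we have $\cJ(T)/T\to1/12$. For each $\mu>0$, as $t\to\infty$ through the integers, $\cJ(\lfloor\mu t\rfloor-1,t)/t\to\mu F(\mu)$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal U$ solve the stochastic heat equation $\partial_t\mathcal U=\frac12\partial_z^2\mathcal U+\mathcal U\xi$ with $\mathcal U(0,\cdot)=\delta_0$. After Brownian scaling, \eqref{eq:ZT} is the chaos series of $\sqrt{2\pi T}\,\mathcal U(T,0)$. We use the following two results, from \cite{DT} and \cite{Janjigian} respectively. For all real $\alpha>0$ and $\mu>0$,
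\begin{align}
\lim_{T\to\infty}\frac1T\ln\E[\mathcal U(T,0)^\alpha]&=\frac{\alpha^3-\alpha}{24}\,,\label{eq:DT}\\
\lim_{t\to\infty}\frac1t\ln\E[O_{\lfloor\mu t\rfloor}(t)^\alpha]&=\Lambda(\alpha)\defeq\min_{w>0}\Big\{\frac{\alpha^2}2+\alpha w-\mu\ln\frac{\Gamma(w+\alpha)}{\Gamma(w)}\Big\}\,.\label{eq:Jan}
\end{align}

If $\cZ\ge0$ has mean one and finite variance, then $\alpha\mapsto\ln\E\cZ^\alpha$ is convex, and its derivative at $1$ is $\E[\cZ\ln\cZ]$. When convex functions converge pointwise, their derivatives converge at every interior point where the limit is differentiable. The right-hand side of \eqref{eq:DT} has derivative $1/12$ at $\alpha=1$. This proves the first claim.

At $\alpha=1$, the minimum in \eqref{eq:Jan} is attained at $w=\mu$, and $\Lambda(1)=\frac12+\mu-\mu\ln\mu$. The convex function $\Lambda$ lies below the smooth function obtained by fixing $w=\mu$, and touches it at $\alpha=1$. So $\Lambda$ is differentiable there, with
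$$\Lambda'(1)=1+\mu-\mu\frac{\Gamma'(\mu+1)}{\Gamma(\mu+1)}=\mu-\mu\frac{\Gamma'(\mu)}{\Gamma(\mu)}\,.$$
Normalizing by the mean replaces $\Lambda(\alpha)$ with $\Lambda(\alpha)-\alpha\Lambda(1)$. The second limit is therefore $\Lambda'(1)-\Lambda(1)=\mu F(\mu)$.
\end{IEEEproof}

We now prove \eqref{eq:main}. Put $\mu\defeq p/(\theta c)$. By compactness, it suffices to treat a sequence of channels along which $\theta c\to0$ and $\mu$ converges in $[0,\infty]$.

\subsubsection{The case $\mu\to\infty$}
Fix a positive integer $T$, and set
\begin{align}\label{eq:scale}
N\defeq\Big\lceil\frac{\mu^2}{p\theta}\Big\rceil\,,\qquad n\defeq TN\,,\qquad\sigma_0^2\defeq np\theta\sim T\mu^2\,.
\end{align}
Call $m$ \emph{typical} if $|m-\theta n|\le\sigma_0^{3/2}$. Both $\theta n$ and $pn$ are at least $\sigma_0^2$. Hence typical $m$ satisfy $m\sim\theta n$ and $n-m\sim pn$, so that
$$\sigma\sim\sigma_0\to\infty\,,\qquad\frac{c^2m^3}{n(n-m)}\sim\frac{nc^2\theta^3}{p}\to T\,.$$
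By Lemma~\ref{lem:block}(a), $J(n,m)\to\cJ(T)$ uniformly over typical $m$.

By Bernstein's inequality, $K_n$ is atypical with probability at most $2e^{-\sigma_0/3}$. Also, since $1/\theta=1+c\mu\le1+\mu/\eta$,
$$c\,(\E K_n^2)^{1/2}=O(c\theta n)=O(T\mu/\theta)=O(T\mu^2)\,.$$
By \eqref{eq:Jtriv} and the Cauchy--Schwarz inequality, atypical $m$ contribute $o(1)$ to \eqref{eq:InJ}. Thus
\begin{align}\label{eq:ITN}
I_{TN}\to\cJ(T)\,.
\end{align}
In particular, $I_N$ is bounded.

From \eqref{eq:binmax} and \eqref{eq:maxent} we obtain
\begin{align}
H(M_n)&\le\ln\mu+\tfrac12\ln T+C\,,\label{eq:ent1}\\
H(K_N|K_{2N})&=2H(K_N)-H(K_{2N})\ge\ln\mu-C\,.\label{eq:ent2}
\end{align}
For $T\ge2$, Proposition~\ref{prop} now yields
\begin{align}\label{eq:squeeze}
\frac{\cJ(T)-\frac12\ln T-C}{T}\le\liminf NL\le\limsup NL\le\frac{\cJ(T)}T\,,
\end{align}
with $C$ independent of $T$. Letting $T\to\infty$ and applying Lemma~\ref{lem:rates}, we get $NL\to1/12$. Hence $L\sim p\theta/(12\mu^2)\sim p\theta F(\mu)$.

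\subsubsection{The case $\mu\to\mu_0\in(0,\infty)$}
Here $p=\mu\theta c\to0$, so $\theta\to1$ and $c\to0$. Fix a positive integer $t$ and let $n=\lceil t/c\rceil$. The number $n-K_n$ of deletions converges in law to a Poisson variable $D_t$ with mean $\mu_0t$. Lemma~\ref{lem:block}(b) and \eqref{eq:Jtriv} give $I_n\to\E\cJ(D_t,t)$. Also $H(M_n)\le\frac12\ln t+C$, where $C$ depends only on $\mu_0$. By \eqref{eq:old},
$$\frac{\E\cJ(D_t,t)-\frac12\ln t-C}{t}\le\liminf\frac Lc\le\limsup\frac Lc\le\frac{\E\cJ(D_t,t)}t\,.$$

Passing to the limit in \eqref{eq:Jtriv} shows that $\cJ(D,t)$ lies in $[0,t]$ and is nonincreasing in $D$. Moreover, $D_t/t\to\mu_0$ in probability as $t\to\infty$. We apply Lemma~\ref{lem:rates} at points slightly above and slightly below $\mu_0$ and use the continuity of $F$. This gives $\E\cJ(D_t,t)/t\to\mu_0F(\mu_0)$. Hence $L\sim c\mu_0F(\mu_0)\sim p\theta F(\mu)$.

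\subsubsection{The case $\mu\to0$}
Again $p\to0$ and $c\to0$, and now $p\theta F(\mu)\sim c/2$. Since $\max|\psi|\to0$,
$$I(P,W)=\E[(1+\psi)\ln(1+\psi)]\sim c/2\,.$$
For the upper bound we use $L\le I_1\le I(P,W)$. For the lower bound, take $n=\lceil1/c\rceil$. The mean number $np$ of deletions tends to zero, so $H(M_n)\to0$ and $\theta^n\to1$. The term $m=n$ in \eqref{eq:InJ} gives $I_n\ge\theta^nnI(P,W)$, which tends to $1/2$. By \eqref{eq:old}, $L\ge(1-o(1))c/2$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:dup}}
Write the alphabet as $\{-1,1\}$. We view the channel as a cascade $X^n\to\Ub\to\Yb$. Here $\Ub$ is the word of survivors, and $\Yb$ is obtained by duplicating each bit of $\Ub$ with probability $\kappa$. For the first stage, $\psi(x,u)=xu$ and $c=1$, so $\mu=p/\theta\to\infty$. Choose $N,n,\sigma_0$ as in \eqref{eq:scale}. Then $N\sim\theta^{-3}$ and $\sigma_0^2\sim\theta n$. Put $\omega\defeq(1-v)^2/(1+v)$.

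It suffices to show that, for every fixed positive integer $T$,
\begin{align}\label{eq:goal}
I_{TN}\to\cJ(\omega T)\,.
\end{align}
Indeed, $\Var(M_n)\le4\theta n$, so \eqref{eq:ent1} and \eqref{eq:ent2} remain valid. Then \eqref{eq:squeeze} holds with $\cJ(\omega T)$ in place of $\cJ(T)$, and Lemma~\ref{lem:rates} gives $NL\to\omega/12$.

Let $\PP$ be the law under which $X^n$ and $(\Ub,\Yb)$ have their true marginals but are independent. Expectations below are under $\PP$. The true law of $(X^n,\Ub,\Yb)$ has density $Z=Z_{n,|\Ub|}$, defined by \eqref{eq:Z} with $\Ub$ in place of $Y^m$. Therefore
$$I_n=\E[\bar Z\ln\bar Z]\,,\qquad\bar Z\defeq\E[Z\,|\,X^n,\Yb]\,.$$
The proof of \eqref{eq:ITN} shows that $Z\ln Z$ is uniformly integrable: $Z$ is bounded in $L^2$ on typical lengths, and the other lengths contribute $o(1)$. By Jensen's inequality,
$$-1/e\le\bar Z\ln\bar Z\le\E[Z\ln Z\,|\,X^n,\Yb]\,,$$
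so $\bar Z\ln\bar Z$ is uniformly integrable too. Hence \eqref{eq:goal} will follow from $\bar Z\Rightarrow\cZ_{\omega T}$.

Let $\Ub^1,\dots,\Ub^\nu$ be conditionally independent copies of $\Ub$ given $\Yb$, independent of $X^n$. Let $\xi_n^a$ be the noise \eqref{eq:xin} built from $X^n$ and $\Ub^a$, with $m=|\Ub^a|$. (Set $\xi_n^a=0$ if $m\in\{0,n\}$.) For a function $f$ on $[0,1]$, write
$$B-f\defeq\{(t,z-f(t)):(t,z)\in B\}\,.$$
Take white noises $\zeta^0,\zeta^1,\dots$ and standard Brownian bridges $\gamma^0,\gamma^1,\dots$, all independent, and define
\begin{align}\label{eq:xia}
\xi^a(B)\defeq\big(\sqrt{1-v}\,\zeta^0+\sqrt v\,\zeta^a\big)\big(B-\sqrt v\,\gamma^a\big)\,,\qquad a\ge1\,.
\end{align}
The map $B\mapsto B-f$ preserves area, so each $\xi^a$ is a white noise. Given $\zeta^0$, the $\xi^a$ are i.i.d.

\begin{lemma}\label{lem:replica}
For every $\nu$, we have $\xi_n^a(B)\Rightarrow\xi^a(B)$, jointly over $1\le a\le\nu$ and over any finite family of rectangles $B$.
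\end{lemma}

The proof is given in the appendix. Let $G$ be as in \eqref{eq:approx}, and put $\bar G_n=\E[G(\xi^1_n)|X^n,\Yb]$ and $\bar G=\E[G(\xi^1)|\zeta^0]$. By Lemma~\ref{lem:replica}, for every $\nu$,
$$\E\bar G_n^\nu=\E\prod_{a=1}^\nu G(\xi^a_n)\ \longrightarrow\ \E\prod_{a=1}^\nu G(\xi^a)=\E\bar G^\nu\,.$$
These variables are uniformly bounded, so $\bar G_n\Rightarrow\bar G$.

The first bound in \eqref{eq:approx} holds uniformly over typical lengths. Atypical lengths contribute $o(1)$, because $G$ is bounded and $\E Z_{n,m}=1$. Since conditional expectation contracts $L^1$, letting $\varepsilon\to0$ gives
\begin{align}\label{eq:condlimit}
\bar Z\Rightarrow\E[\cZ_T(\xi^1)\,|\,\zeta^0]\,.
\end{align}

We compute this limit term by term in \eqref{eq:ZT}. Given $\gamma^1$, the $k$-th term is $T^{k/4}$ times the iterated integral of $g_k(\tb,\zb+\sqrt v\,\gamma^1(\tb))$ against $\sqrt{1-v}\,\zeta^0+\sqrt v\,\zeta^1$. Averaging over $\zeta^1$ leaves $(1-v)^{k/2}$ times the same integral against $\zeta^0$. Averaging over $\gamma^1$ turns the kernel into the joint density of $\sqrt{1+v}$ times a standard bridge, which is
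$$(1+v)^{-k/2}\,g_k\big(\tb,\zb/\sqrt{1+v}\big)\,.$$
Finally, dividing the space variable by $\sqrt{1+v}$ turns $\zeta^0$ into $(1+v)^{1/4}$ times a standard white noise. The coefficient of the $k$-th integral is thus
$$T^{k/4}(1-v)^{k/2}(1+v)^{-k/4}=(\omega T)^{k/4}\,.$$
So the limit in \eqref{eq:condlimit} has the law of $\cZ_{\omega T}$, and \eqref{eq:goal} follows.

\subsection{Proof of Corollary~\ref{cor}}
\begin{itemize}
\item[i.] For noiseless $W$ we have $Q=P$ and $c=A-1$. Apply Theorem~\ref{thm:del} together with $F(\mu)\sim1/(12\mu^2)$.
\item[ii.] Here $c=\rho^2$, and the same argument applies.
\item[iii.] The normalized count equals $Z_{n,m}$ for uniform binary $P$ and noiseless $W$, for which $c=1$. Since $m\to\infty$ and $m/n\to0$, Lemma~\ref{lem:block}(a) applies.
\end{itemize}

\appendix

\subsection{Proof of Lemma~\ref{lem:block}}
The variable $Z_{n,m}$ does not involve the deletion probability, so in this proof we set $\theta=m/n$. We treat case (a) first.

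\subsubsection{An orthogonal expansion}
A \emph{$k$-chain} is a pair $(\ib,\jb)$ with $1\le i_1<\dots<i_k\le n$ and $1\le j_1<\dots<j_k\le m$. For a function $h$ on $k$-chains, let
$$\Phi_n(h)\defeq(n\sigma c)^{-k/2}\sum_{\ib,\jb}h(\ib,\jb)\prod_{l=1}^k\psi(X_{i_l},Y_{j_l})\,,\qquad\|h\|_n^2\defeq(n\sigma)^{-k}\sum_{\ib,\jb}h(\ib,\jb)^2\,.$$
The weights $\psi(X_i,Y_j)$ are dependent, but their products along distinct chains are orthogonal. Indeed, a chain is determined by its two index sets. For two distinct chains, some $X_i$ or $Y_j$ therefore occurs in exactly one factor, and $\psi$ has mean zero in each variable separately. Consequently $\E\Phi_n(h)^2=\|h\|_n^2$, and different orders $k$ are orthogonal.

Let $\tau$ be a uniformly random increasing $m$-tuple in $\{1,\dots,n\}$. Expanding the product in \eqref{eq:Z} gives
\begin{align}\label{eq:expansion}
Z_{n,m}=1+\sum_{k\ge1}\beta_n^k\,\Phi_n(g_{k,n})\,,
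\end{align}
where
$$\beta_n\defeq\theta\sqrt{nc/\sigma}\,,\qquad g_{k,n}(\ib,\jb)\defeq(\sigma/\theta)^k\Pr(\tau_{j_l}=i_l\text{ for all }l)\,.$$
We have $\beta_n^4=c^2m^3/(n(n-m))\to T$. The probability that $\tau$ contains $i_1,\dots,i_k$ is at most $\theta^k$, so
\begin{align}\label{eq:mass}
\sigma^{-k}\sum_{\jb}g_{k,n}(\ib,\jb)\le1\,.
\end{align}

Put $(i_0,j_0)=(0,0)$, $(i_{k+1},j_{k+1})=(n+1,m+1)$ and $\Delta_l=i_{l+1}-i_l$. Then
\begin{align}\label{eq:kernel}
g_{k,n}(\ib,\jb)=\frac{\prod_{l=0}^k\sigma\,\Bin_{\Delta_l-1}(j_{l+1}-j_l-1)}{\sigma\,\Bin_n(m)}\le C^{k+2}\prod_{l=0}^k(\Delta_l/n)^{-1/2}\,.
\end{align}
The inequality uses \eqref{eq:binmax} and the bound $\sigma\,\Bin_n(m)\ge1/C$, which follows from Stirling's formula.

\subsubsection{High orders}
Combine \eqref{eq:mass} and \eqref{eq:kernel}. The largest gap $\Delta_l$ is at least $n/(k+1)$, and it has $k+1$ possible indices. The other $k$ gaps then determine $\ib$, and their sum is at most $n$. Hence, for any $\lambda>0$,
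\begin{align}
\|g_{k,n}\|_n^2&\le C^{k+2}(k+1)^{3/2}e^{\lambda}\Big(\frac1n\sum_{\Delta\ge1}\frac{e^{-\lambda\Delta/n}}{\sqrt{\Delta/n}}\Big)^k\nonumber\\
&\le C^{k+2}(k+1)^{3/2}e^\lambda(\pi/\lambda)^{k/2}\,.\label{eq:tail}
\end{align}
If $\lambda$ is large enough in terms of $T$, the terms of \eqref{eq:expansion} decay geometrically in $L^2$, uniformly for large $n$. Thus $Z_{n,m}$ is bounded in $L^2$, and we may truncate the series at a fixed order. The same estimate, with integrals in place of sums, applies to \eqref{eq:ZT}.

\subsubsection{A fixed order}
Identify $(i,j)$ with the point $(i/n,z_{ij})$. These points form a lattice whose cells have area $1/(n\sigma)$. Let $\Omega$ be the compact set of $(\tb,\zb)$ for which all $k+1$ time gaps are at least $\delta$ and all $|z_l|\le A_0$. By the local limit theorem and the equality in \eqref{eq:kernel}, $g_{k,n}-g_k\to0$ uniformly on the lattice points of $\Omega$.

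Chains with a time gap below $\delta$ contribute $O_k(\sqrt\delta)+o(1)$ to $\|g_{k,n}\|_n^2$. This follows as in \eqref{eq:tail}, because $n^{-1}\sum_{\Delta\le\delta n}(\Delta/n)^{-1/2}\le2\sqrt\delta$. On the remaining chains, $g_{k,n}\le C_{k,\delta}$. For these, \eqref{eq:mass} and the convergence on $\Omega$ give, uniformly in $\ib$,
$$\sigma^{-k}\sum_{\jb:\,\max|z_l|>A_0}g_{k,n}(\ib,\jb)\le1-\int_{[-A_0,A_0]^k}g_k(\tb,\zb)\,d\zb+o(1)\le\frac{k}{A_0^2}+o(1)\,.$$
Choosing $\delta$ small and then $A_0$ large, we make the norms of $g_{k,n}$ and $g_k$ outside $\Omega$ as small as we wish.

On $\Omega$ the function $g_k$ is continuous. So there is a finite linear combination $h$ of indicators of products of rectangles $B_1\times\dots\times B_k\subset\Omega$ for which both $\|g_k-h\|_{L^2}$ and $\limsup\|g_{k,n}-h\|_n$ are as small as we wish.

For large $n$, every tuple of lattice points in such a product is a chain. Indeed, $\sigma\le\sqrt m$, so $j_{l+1}-j_l\ge\delta m-2A_0\sigma>0$. Therefore
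$$\Phi_n(\mathbf 1_{B_1\times\dots\times B_k})=\prod_{l=1}^k\xi_n(B_l)\,.$$
The corresponding iterated integral against $\xi$ is $\prod_l\xi(B_l)$.

We have thus found one polynomial $G_0$ such that $G_0(\xi_n)$ approximates $Z_{n,m}$ and $G_0(\xi)$ approximates $\cZ_T$, both in $L^2$. Its choice depends only on $T$ and on the accuracy. The second moments are bounded, so clipping $G_0$ at a large level gives \eqref{eq:approx}.

\subsubsection{Convergence of the noise}
It remains to show that $\xi_n\Rightarrow\xi$ on finite families of rectangles. Let $f$ be a linear combination of indicators of rectangles. The corresponding combination of values of $\xi_n$ is $n^{-1/2}\sum_iV_i$, where
$$V_i\defeq(\sigma c)^{-1/2}\sum_jf(i/n,z_{ij})\,\psi(X_i,Y_j)\,.$$
Given $X_i$, this is a sum of $O(\sigma)$ independent centered terms of size $O(\sigma^{-1/2})$. Hence $\E V_i^4=O(1)$.

Given $Y^m$, the $V_i$ are independent and centered. The conditional variance $n^{-1}\sum_i\E[V_i^2|Y^m]$ has mean tending to $\|f\|_{L^2}^2$. Its terms with indices $i$ and $i'$ involve disjoint sets of $Y_j$ once $|i-i'|>C\sigma n/m$. Its variance is therefore $O(\sigma/m)\to0$. Also $n^{-2}\sum_i\E V_i^4\to0$.

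Lyapunov's theorem, applied conditionally on $Y^m$, shows that $n^{-1/2}\sum_iV_i$ is asymptotically normal with mean zero and variance $\|f\|_{L^2}^2$. By the Cram\'er--Wold device and \eqref{eq:approx}, $Z_{n,m}\Rightarrow\cZ_T$.

\subsubsection{Case (b)}
Now put $\sigma=1$ and $z_{ij}=i-j\in\{0,\dots,D\}$, and use rectangles of the form $[t',t'')\times\{z\}$. The expansion \eqref{eq:expansion} and the bound \eqref{eq:mass} are unchanged, with $\beta_n\to\sqrt t$. By \eqref{eq:mass}, $g_{k,n}\le1$ and
$$\|g_{k,n}\|_n^2\le n^{-k}\binom nk\le\frac1{k!}\,.$$
These bounds replace \eqref{eq:tail}, and they show that small time gaps are negligible.

Let $\mathcal D(u)$ count how many of $D$ independent uniform points of $[0,1]$ lie in $[0,u]$. The deleted positions, divided by $n$, converge to such points. Hence $g_{k,n}$ converges to $\Pr(\mathcal D(t_l)=z_l\text{ for all }l)$, uniformly when the time gaps are at least $\delta$.

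The step function approximation and the central limit argument above apply without change. The limiting noise now consists of the increments of $D+1$ independent Brownian motions. So $Z_{n,m}$ converges in law to
$$1+\sum_{k\ge1}t^{k/2}\sum_{\zb}\int_{t_1<\dots<t_k}\Pr(\mathcal D(t_l)=z_l\text{ for all }l)\;d\mathcal B_{z_1+1}(t_1)\cdots d\mathcal B_{z_k+1}(t_k)\,.$$
This is the average over $\mathcal D$ of the chaos series of
$$\exp\Big(\sqrt t\int_0^1d\mathcal B_{\mathcal D(u)+1}(u)-\frac t2\Big)\,.$$
By Brownian scaling, it has the law of $\cZ_{D,t}$.

\subsection{Proof of Lemma~\ref{lem:replica}}
Duplications preserve runs. Hence $\Yb,\Ub^1,\dots,\Ub^\nu$ have the same number $R$ of runs, and the same alternating run symbols $\epsilon_1,\dots,\epsilon_R$. Denote their run lengths by $\tilde r_h,r_h^1,\dots,r_h^\nu$. Put $m^a=|\Ub^a|$ and
$$A^a(t)\defeq\sigma_0^{-1}\Big(\sum_{h\le Rt}r^a_h-t\,m^a\Big)\,,\qquad0\le t\le1\,.$$
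Fix a large $\lambda$, and let $\mathcal R$ be the set of integers within $\lambda\sigma_0$ of $\theta n/2$. By Chebyshev's inequality, $\PP(R\notin\mathcal R)=O(\lambda^{-2})$. It therefore suffices to prove the lemma under $\PP_\lambda\defeq\PP(\,\cdot\,|R\in\mathcal R)$ and then let $\lambda\to\infty$.

\subsubsection{Reduction to independent runs}
Define a law $\PP_0$ as follows. The symbol $\epsilon_1$ is uniform, and $R$ is independent of it and uniform on $\mathcal R$. Given these, the vectors $(\tilde r_h,r^1_h,\dots,r_h^\nu)$ are i.i.d. In each vector, $\tilde r_h$ has the law of $\tilde r$, and the $r_h^a$ are conditionally independent with the law of $r$ given $\tilde r=\tilde r_h$.

Under $\PP$, the word $\Ub^1$ takes a given value with probability $\Bin_n(m^1)\prod_h2^{-r^1_h}$. Hence, on $\{R\in\mathcal R\}$, the density of $(\Yb,\Ub^1,\dots,\Ub^\nu)$ under $\PP$ with respect to $\PP_0$ is
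$$\Pi\defeq\bar w^{\,1-\nu}\prod_{a=1}^\nu w^a\,,\qquad w^a\defeq2|\mathcal R|\,\Bin_n(m^a)\,,\qquad\bar w\defeq\E_0[w^1|\Yb]\,,$$
with $\Pi=0$ if $\bar w=0$.

We work under $\PP_0$ and let $\bar r_h=\E_0[r_h^1|\tilde r_h]$. The variables $\bar r_h-2,\ r_h^1-\bar r_h,\dots,r_h^\nu-\bar r_h$ are centered and uncorrelated, with variances $2(1-v),2v,\dots,2v$. All their moments are finite, and $2R/\sigma_0^2\to1$. By Donsker's theorem, their sums over $h\le Rt$, divided by $\sigma_0$, converge to independent Brownian motions with variances $1-v,v,\dots,v$. These are independent of the limit of $(2R-\theta n)/\sigma_0$. In particular, in the uniform topology,
\begin{align}\label{eq:bridges}
(A^a)_{a\le\nu}\Rightarrow\big(\sqrt{1-v}\,\gamma^0+\sqrt v\,\gamma^a\big)_{a\le\nu}\,.
\end{align}

Let $e^a=(m^a-\theta n)/\sigma_0$ and $\bar e=(\sum_h\bar r_h-\theta n)/\sigma_0$. A Brownian motion's bridge is independent of its endpoint. So $(\bar e,e^1,\dots,e^\nu)$ converges jointly with \eqref{eq:bridges} to a limit independent of the bridges. In this limit, the differences $e^a-\bar e$ are i.i.d. $\mathcal N(0,v)$ and independent of $\bar e$.

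By the local limit theorem, $w^a=\phi(e^a)+o(1)$ uniformly, where $\phi$ is $4\lambda$ times the standard normal density. Given $\Yb$, the difference $e^1-\bar e$ is a sum of independent centered terms. By the law of large numbers, their variances sum to $v+o_P(1)$ and their fourth moments sum to $o_P(1)$. Lyapunov's theorem gives $\bar w=\bar\phi(\bar e)+o_P(1)$, where $\bar\phi>0$ is the convolution of $\phi$ with $\mathcal N(0,v)$.

Thus $\Pi$ converges, jointly with \eqref{eq:bridges}, to a variable $\Pi_\infty$ that is independent of the bridges. Furthermore,
$$\E_0\Pi=\E_0\bar w\ \longrightarrow\ \lim\E_0\bar\phi(\bar e)=\E\Pi_\infty\,,$$
so $\Pi$ is uniformly integrable. This has two consequences. First, \eqref{eq:bridges} also holds under $\PP_\lambda$. Second, convergence in $\PP_0$-probability implies convergence in $\PP_\lambda$-probability.

\subsubsection{The conditional covariances}
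For a rectangle $B=[t_0,t_1)\times[z,z')$, write
$$\xi_n^a(B)=n^{-1/2}\sum_iX_iV_i^a(B)\,.$$
Here $V_i^a(B)=0$ unless $t=i/n$ lies in $[t_0,t_1)$. In that case, $V_i^a(B)$ is $(\sigma^a)^{-1/2}$ times the sum of the bits of $\Ub^a$ with index in $m^at+\sigma^a[z,z')$, where
$$\sigma^a=\sqrt{m^a(n-m^a)/n}=(1+o_P(1))\,\sigma_0\,.$$
Let $c_{aa}=1$, and let $c_{ab}=1-v$ for $a\ne b$. Writing $|\cdot|$ for Lebesgue measure, we claim that under $\PP_0$
\begin{align}\label{eq:cov}
\frac1n\sum_iV_i^a(B)V_i^b(B')=c_{ab}\,\big|(B-A^a)\cap(B'-A^b)\big|+o_P(1)\,.
\end{align}

For a bounded interval $E$, define
$$\Sigma_t^a(E)\defeq\sigma_0^{-1/2}\sum_{h\in Rt+(\sigma_0/2)E}\epsilon_h(r_h^a-2)\,.$$
The $h$-th run of $\Ub^a$ ends at position $m^ah/R+\sigma_0A^a(h/R)$. We have $m^a/R=2+o_P(1)$, and the longest run has length $O_P(\ln R)$. By \eqref{eq:bridges}, $A^a$ is bounded and asymptotically equicontinuous in probability. Hence, uniformly in $t\in[t_0,t_1)$, position $m^at+\sigma^az$ lies in a run with index
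$$Rt+\frac{\sigma_0}2\big(z-A^a(t)+o_P(1)\big)\,.$$
The signs $\epsilon_h$ alternate, so subtracting $2$ from each run length changes a signed sum over consecutive runs by at most $2$. Therefore, uniformly in $t=i/n\in[t_0,t_1)$,
\begin{align}\label{eq:window}
V_i^a(B)=(1+o_P(1))\,\Sigma_t^a(E_t)+o_P(1)\,,
\end{align}
where $E_t$ has endpoints $z-A^a(t)+o_P(1)$ and $z'-A^a(t)+o_P(1)$.

To handle these random windows we use two estimates, both conditional on $R$ and $\epsilon_1$. First, for fixed intervals $E,E'$ and a fixed interval $\mathcal T$ with closure in $(0,1)$,
\begin{align}\label{eq:lln}
\frac1n\sum_{i/n\in\mathcal T}\Sigma_{i/n}^a(E)\,\Sigma_{i/n}^b(E')\ \longrightarrow\ c_{ab}\,|\mathcal T|\,|E\cap E'|\quad\text{in }L^2\,.
\end{align}
Indeed, $\mathrm{Cov}(r_h^a,r_h^b)=2c_{ab}$, so each summand has mean $c_{ab}|E\cap E'|+o(1)$. The summands have bounded second moments. They are independent when their times differ by more than $C\sigma_0/R$, which tends to zero.

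Second, cover $[-A_0,A_0]$ by $O(A_0/\delta)$ intervals of length $2\delta$ whose left endpoints are $\delta$ apart. Applying Doob's $L^4$ inequality on each gives, uniformly in $t\in\mathcal T$,
\begin{align}\label{eq:doob}
\E_0\sup_{E\subset[-A_0,A_0],\ |E|\le\delta}\Sigma_t^a(E)^4\le CA_0\delta+o(1)\,.
\end{align}

Now choose $A_0$ large, then $\delta$ small, and then a sufficiently fine finite partition of the time axis. By \eqref{eq:bridges}, with probability as close to one as we wish, all windows in \eqref{eq:window} lie well inside $[-A_0,A_0]$, and their endpoints move by at most $\delta/2$ within each time cell.

On each cell, replace the windows by a single interval with endpoints in $\delta\mathbb Z$, moving each endpoint by at most $\delta$. There are finitely many choices, so \eqref{eq:lln} holds for all of them simultaneously. By \eqref{eq:doob} and the Cauchy--Schwarz inequality, the replacement changes the left-hand side of \eqref{eq:cov} by $O_P((A_0\delta)^{1/4})+o_P(1)$. It changes the area on the right-hand side by $O(\delta)$. Letting $\delta\to0$ proves \eqref{eq:cov}. By the previous step, \eqref{eq:cov} also holds under $\PP_\lambda$.

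\subsubsection{Conclusion}
Given $\Ub^1,\dots,\Ub^\nu$, the $X_i$ are independent uniform signs, and
$$\max_i|V_i^a(B)|=O_P(\sqrt{\sigma_0})=o_P(\sqrt n)\,.$$
So the conditional characteristic function of the family $(\xi_n^a(B))$ differs by $o_P(1)$ from that of a centered Gaussian vector with covariances \eqref{eq:cov}.

The area in \eqref{eq:cov} is a continuous function of $A^a-A^b$. By \eqref{eq:bridges}, these covariances converge jointly in law to
$$c_{ab}\,\big|(B-\sqrt v\,\gamma^a)\cap(B'-\sqrt v\,\gamma^b)\big|\,.$$
Given the bridges, the variables \eqref{eq:xia} are centered Gaussian with exactly these covariances. Taking expectations of the conditional characteristic functions completes the proof.

\end{document}
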